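# THE EVALUATION COMPLEXITY OF UNIFORMLY CONTINUOUS MIXED VARIATIONAL INEQUALITIES IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the operator and resolvent evaluations that a deterministic method needs for a monotone mixed variational inequality in $\mathbb R^d$, given a concave modulus of continuity $\omega$ and a bound $R$ on the norm of a solution. For $\varepsilon<\omega(R)/8$, let $n$ be the least positive integer with $\omega(R/\sqrt n)\le\varepsilon\sqrt n$. For every $d$ and every $\omega$, reducing the restricted gap to $\varepsilon R$ takes $\Theta(d\log(1+n/d))$ evaluations, with absolute constants. The same law holds for residual $\varepsilon$ when $\omega$ satisfies a power decay condition, with constants depending on that condition. This closes a gap of order $\log d$ for fixed points of nonexpansive maps of the Euclidean ball. These lower bounds extend to randomized methods when $n\ge d^4$. Rougher moduli obey a different law. For monotone equations with a modulus such as $\exp(-\log^\alpha(1/t))$, $0<\alpha<1/2$, residual $\varepsilon$ costs $(1+o(1))\frac d{\log d}\log\frac1{\omega^{-1}(\varepsilon)}$ evaluations, as $\varepsilon\to0$ and then $d\to\infty$. This is smaller than the cutting plane bound by a factor of order $\log d$.

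**Keywords.** Mixed variational inequalities; resolvent operator; uniform continuity; nonexpansive mappings; oracle complexity.

## 1. Introduction

Let $G:\mathbb R^d\to\mathbb R^d$ be monotone, and let $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The mixed variational inequality asks for a point $x$ with

$$\langle G(x),y-x\rangle+\psi(y)-\psi(x)\ge0,\qquad\forall y\in\mathbb R^d.\tag{1.1}$$

The choice $\psi=0$, $G=I-T$ gives the fixed point problem for a nonexpansive map $T$.

Bnouhachem [3] proposed a resolvent method for (1.1), combined with a hierarchical fixed point condition, in which $G$ is assumed uniformly continuous rather than Lipschitz. One of his concerns is the slowdown of earlier methods in their final stages, but his analysis gives no rate. This leads to our question: how fast can any method be for a prescribed modulus of continuity and a prescribed dimension?

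Two kinds of bounds are available. The first kind ignores the dimension. It includes the gap estimates of Nemirovski [12] for Hölder operators, the optimal residual estimates of Yoon and Ryu [20] for Lipschitz operators, and the residual estimates for Hölder operators in [7, 19, 21]. The second kind comes from cutting planes and has the form $O(d\log(1/\varepsilon))$; see [13] for variational inequalities and [10] for nonexpansive maps.

For nonsmooth convex minimization, Nemirovski and Yudin [14] showed that the cutting plane bound is optimal at high accuracy. For regular operators less is known. The recent paper [22] proves a lower bound of order $d\log(1/\varepsilon)/\log d$ for nonexpansive maps when $\varepsilon$ is small. It notes that the factor $\log d$ remains open even for deterministic methods.

We prove three results, for methods that know $\omega$ and $R$.

- For every modulus and every dimension, the complexity for the gap is $\Theta(d\log(1+n/d))$ (Theorem 4.1). This includes the whole transition between the two kinds of bounds.
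- The same law holds for the residual under a power decay condition (Theorem 4.2). In particular, an $\varepsilon$-fixed point of a nonexpansive map of the unit ball costs $\Theta(d\log(1+1/(d\varepsilon)))$ evaluations (Corollary 4.1).
- For equations with suitable moduli rougher than every power, the leading coefficient at high accuracy is $(1+o(1))d/\log d$ (Theorem 4.3 and Corollary 4.2).

The third result rests on the following observation. As one zooms in on a solution, the convex hull of the nearby values of $G$ decreases. For a rough modulus there are so many scales that this hull is almost constant over most of them. There $G$ behaves like the subdifferential of a support function, and two nearby evaluations confine the solution to a thin slab.

Our upper bounds combine centroid cuts [14], also used for classification with a margin [8], with the steps of Tseng [17] and Solodov and Svaiter [16], accuracy certificates [13] and recursive regularization [1, 6]. Our first lower bound starts from the coordinate adversary of [14]. Smoothing such adversaries is an idea of Guzmán and Nemirovski [9]. We use a nonsymmetric smoothing that loses no power of $d$. Randomized lower bounds for nonsmooth minimization appear in [4].

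Throughout, only evaluations are counted. Arithmetic, including the computation of centroids, is exact and free.

## 2. Preliminaries

Logarithms are natural and $B(c,r)$ is a closed Euclidean ball. The letters $C,c_0$ denote positive absolute constants, and $C_d$ denotes a constant depending only on $d$. Their values may change between occurrences.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. The map $G$ has modulus $\omega$ if $\|G(x)-G(y)\|\le\omega(\|x-y\|)$ for all $x,y$.

Every uniformly continuous map on $\mathbb R^d$ has a modulus [18]. Concavity gives $\omega(t)\le\omega(s)\max\{1,t/s\}$. Hence $e_r(m):=\omega(r/\sqrt m)/\sqrt m$ satisfies

$$\frac m{m'}\,e_r(m)\le e_r(m')\le\sqrt{\frac m{m'}}\;e_r(m),\qquad 1\le m\le m'.\tag{2.1}$$

For $0<\varepsilon\le\omega(R)$, let $n=n(\varepsilon)$ be the least positive integer with $e_R(n)\le\varepsilon$. Put

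$$\delta(\varepsilon)=\min\{t:\omega(t)=\varepsilon\},\qquad K(\varepsilon)=\log\frac R{\delta(\varepsilon)},\qquad A(\varepsilon)=\log\frac{\omega(R)}\varepsilon\le K(\varepsilon).$$

**Definition 2.2.** Problem (1.1) is *admissible* if $G$ has modulus $\omega$ and a solution lies in $B(0,R)$. For $x\in\operatorname{dom}\psi$ put

$$\operatorname{gap}(x)=\sup_{\|y\|\le R}\{\langle G(y),x-y\rangle+\psi(x)-\psi(y)\},\qquad \operatorname{res}(x)=\operatorname{dist}(0,G(x)+\partial\psi(x)).$$

An *evaluation* returns $G(x)$ or $J^\psi_\rho(x)=(I+\rho\partial\psi)^{-1}(x)$, for adaptively chosen $x$ and $\rho>0$.

Let $N_d^{\rm gap}(\varepsilon)$ be the least number of evaluations with which a deterministic method finds $x$ with $\operatorname{gap}(x)\le\varepsilon R$ on every admissible problem. Define $N_d^{\rm res}(\varepsilon)$ in the same way for $\operatorname{res}(x)\le\varepsilon$. Let $N_d^{\rm eq}(\varepsilon)\le N_d^{\rm res}(\varepsilon)$ be the corresponding number for problems with $\psi=0$. A randomized method must succeed with probability at least $2/3$ on each problem.

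Write $J_\lambda=(I+\lambda(G+\partial\psi))^{-1}$. This resolvent is not available as an evaluation.

**Lemma 2.1.** *For an admissible problem, $\|J_\lambda(0)\|\le R$. For any monotone continuous $G$, if $X=J_{r/\varepsilon}(c)$ and $X'=J_{r'/\varepsilon}(c')$, then*

$$\frac{\|X'-c'\|}{r'}\le\frac{\|X-c\|}r+\frac{\|c'-X\|}{r'}.$$

*Proof.* The map $I-J_\lambda$ is nonexpansive, and $\|x-J_\lambda(x)\|\le\lambda\operatorname{res}(x)$ [5]. Apply these facts at a solution, and then at $X$, where $\operatorname{res}(X)\le\varepsilon\|X-c\|/r$. □

Nonconstant real affine images of log-concave distributions are log-concave. We also use the following standard facts.

**Lemma 2.2.** [11] *Let the real random variable $Z$ have a log-concave density $p$ and mean $\bar z$. Then*

*(a) $\mathbb P(Z\le\bar z)\le1-1/e$;*

*(b) $p(t)|t-\bar z|\le C$ for all $t$;*

*(c) if $Z\ge0$, then $\mathbb P(Z\ge t\bar z)\le Ce^{-c_0t}$ for $t>0$.*

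**Lemma 2.3.** *Let $Y$ be uniform on a convex body $U\subset\mathbb R^m$, and let $w$ be a nonconstant affine function. The density of $w(Y)$ is at most $m/(\max_Uw-\min_Uw)$. If $w\ge0$ on $U$, then $\max_Uw\le(m+1)\,\mathbb Ew(Y)$.*

The first assertion follows by inscribing cones over a section. The second is the Minkowski–Radon inequality.

**Lemma 2.4.** [15] *The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.*

## 3. The Proposed Methods and Some Properties

### 3.1. A Gaussian resolvent method

**Algorithm 3.1.** The data are a monotone map $F$ with modulus $\omega_F$, a ball $B(c,r)$ and a number $\sigma>0$.

**Step 0.** Put $\rho=\sigma/\omega_F(\sigma)$, $s^2=\sigma^2+r^2/d$, $U_0=\mathbb R^d$ and
$$N=1+\Big\lfloor14\,d\log\Big(1+\frac{r^2}{d\sigma^2}\Big)\Big\rfloor .$$

**Step 1.** For $i=1,\dots,N$, let $y_i$ be the centroid of the Gaussian measure $\mathcal N(c,s^2I)$ restricted to $U_{i-1}$. Compute
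$$z_i=J^\psi_\rho(y_i-\rho F(y_i)),\qquad w_i=\frac{y_i-z_i}\rho+F(z_i)-F(y_i),$$
and put $U_i=\{y\in U_{i-1}:\langle w_i,y_i-y\rangle\ge0\}$.

**Step 2.** Choose a probability vector $\theta$ minimizing $\max_{y\in B(c,r)}\sum_i\theta_i\langle w_i,z_i-y\rangle$. Return $\bar x=\sum_i\theta_iz_i$.

The method uses $3N$ evaluations, and $w_i\in F(z_i)+\partial\psi(z_i)$.

**Lemma 3.1.** *For all $y\in B(c,r)$, we have $\sum_i\theta_i\langle w_i,z_i-y\rangle\le\sigma\omega_F(\sigma)$.*

*Proof.* Otherwise the minimax theorem gives $y\in B(c,r)$ with $\langle w_i,z_i-y\rangle>\sigma^2/\rho$ for all $i$. In particular, no $w_i$ vanishes. Put $u=y_i-z_i$. Since $\|\rho w_i-u\|\le\max\{\sigma,\|u\|\}$, we have $2\rho\langle w_i,u\rangle\ge\rho^2\|w_i\|^2-\sigma^2$. Therefore

$$2\rho\langle w_i,y_i-y\rangle>\rho^2\|w_i\|^2+\sigma^2\ge2\rho\sigma\|w_i\|.$$

Thus $U_N\supset y+P$, where $P=\{v:|\langle w_i,v\rangle|\le\sigma\|w_i\|\text{ for all }i\}$.

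Let $\gamma_t=\mathcal N(0,t^2I)$. Use in turn Lemma 2.2(a), the symmetry of $P$, a comparison of densities and Lemma 2.4:

$$(1-1/e)^N\ge\gamma_s(y-c+P)\ge e^{-r^2/2s^2}\gamma_s(P)\ge e^{-r^2/2s^2}\Big(\frac\sigma s\Big)^d\gamma_\sigma(P)\ge e^{-r^2/2s^2}\Big(\frac\sigma s\Big)^d0.68^N.$$

Put $t=r^2/(d\sigma^2)$. Since $\log(0.68/(1-1/e))>1/14$, we obtain

$$\frac N{14}\le\frac d2\Big(\frac t{1+t}+\log(1+t)\Big)\le d\log(1+t).$$

This contradicts the choice of $N$. □

**Lemma 3.2.** *Let $0<\beta\le1$ and $\lambda\sigma\omega(\sigma)+\sigma^2\le\beta^2r^2$. Apply Algorithm 3.1 to $F(x)=G(x)+(x-c)/\lambda$ on $B(c,3r)$, and put $X=J_\lambda(c)$. Then $\|\bar x-X\|\le\beta r$ in each of the following cases:*

*(a) $\|X-c\|\le3r$;*

*(b) $\psi=0$ and $\|\bar x-c\|\le2r$.*

*Proof.* Here $\omega_F(t)=\omega(t)+t/\lambda$. Lemma 3.1, strong monotonicity and Jensen's inequality give

$$\lambda\langle v,\bar x-y\rangle+\|\bar x-y\|^2\le\beta^2r^2\qquad\text{for }y\in B(c,3r),\ v\in F(y)+\partial\psi(y).$$

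For (a), take $y=X$ and $v=0$. For (b), suppose that $\|\bar x-X\|>\beta r$. Take $y\in[\bar x,X]$ at distance $\beta r$ from $\bar x$. Then $\langle F(y),\bar x-y\rangle$ is a positive multiple of $\langle F(y),y-X\rangle>0$, a contradiction. □

### 3.2. A slab method

In the rest of this section $d$ is larger than an absolute constant. Put $k=\lceil d/\log d\rceil$ and $\eta=(\log d)^4/d$. Let $B$ be the unit ball of $\mathbb R^m$, where $1\le m\le d$. As in bundle methods, the next algorithm moves its center only after a successful trial.

**Algorithm 3.2.** The data are a map $g:B\to\mathbb R^m$, a tolerance $\tau\in(0,1/2]$ and an iteration limit $q$.

**Step 0.** Put $c=0$ and $U=B$, and evaluate $g(c)$.

**Step 1.** Put $w(Y)=\langle g(c),c-Y\rangle$ and $\Phi=\int_Uw_+^k$. If $\Phi=0$, return $c$. Otherwise let $y$ be the centroid of the density $w_+^k/\Phi$ on $U$. If $w(y)<12\tau/\eta$, or if $q$ iterations have been made, return $c$.

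**Step 2.** Put $x=c+\eta(y-c)$, $h=g(c)-g(x)$ and $s=\langle h,c-y\rangle$. Intersect $U$ with the slab
$$\{Y:-3\tau\le\langle h,c-Y\rangle\le\eta s+3\tau\}.$$
If $s\le w(y)/2$, replace $c$ by $x$. Go to Step 1.

**Lemma 3.3.** *There are $\tau$, $q$ and $\Lambda\ge2$, depending only on $d$, for which Algorithm 3.2 uses at most $(1+o(1))\frac d{\log d}\log\Lambda$ evaluations as $d\to\infty$, and has the following property. Suppose that $\|g\|\le1$, $X\in B$ and*

$$\langle g(x),x-X\rangle\ge\max\Big\{\langle g(x'),x-X\rangle,\ \frac{\|x-X\|}{2d\,3^d}\Big\}-\tau\qquad\forall x,x'\in B.\tag{3.1}$$

*Then the output is within $1/\Lambda$ of $X$.*

*Proof.* Assume (3.1). Applying it at $c$ and at $x$ gives $-\tau\le\langle h,c-X\rangle\le\eta s+\tau$. Since $\|h\|\le2$, the set $U$ always contains $B\cap B(X,\tau)$. The latter contains a ball of radius $\tau/2$, on which $w\ge-2\tau$.

We claim that each iteration multiplies $\Phi$ by at most $C\eta$.

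Suppose first that $s>w(y)/2$. Then $s>6\tau/\eta$ and $w$ is unchanged. Under the density of Step 1, the log-concave variable $\langle h,c-Y\rangle$ has mean $s$. The slab restricts it to an interval of length at most $2\eta s$, at distance at least $s/2$ from the mean. By Lemma 2.2(b), this interval has probability at most $C\eta$.

Suppose next that $s\le w(y)/2$. On the new set $U$, the new affine function is

$$\langle g(x),x-Y\rangle=w(Y)-\langle h,c-Y\rangle-\eta(w(y)-s)\le w(Y)-\tfrac14\eta w(y).$$

By Lemma 2.2(c) with $t=\sqrt{k\eta}\ge(\log d)^{3/2}$, the ratio of the new value of $\Phi$ to the old one is at most

$$\mathbb E\exp\Big(-\frac{k\eta\,w(y)}{4w(Y)}\Big)\le Ce^{-c_0t}+e^{-t/4}\le\eta .$$

This proves the claim.

Initially $\Phi\le\operatorname{vol}B$. Whenever $w(y)\ge12\tau/\eta$, the midpoints between $y$ and the ball above form a ball of radius $\tau/4$ in $U$ on which $w\ge\tau$. In that case $\Phi\ge(\tau/4)^{d+k}\operatorname{vol}B$. So take

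$$q=1+\Big\lfloor\frac{(d+k)\log(4/\tau)}{\log(1/(C\eta))}\Big\rfloor .$$

At termination we then have $\Phi=0$ or $w(y)<12\tau/\eta$.

In the first case $w(X)\le0$. In the second, Lemma 2.3 for the body $\{(Y,u)\in U\times\mathbb R^k:\|u\|\le w(Y)\}$ gives $w(X)\le(d+k+1)w(y)$. In both cases (3.1) yields $\|c-X\|\le C_d\tau=:1/\Lambda$.

Finally choose $\tau$ so small that $\Lambda\ge2$ and $\log(4/\tau)\le(1+1/d)\log\Lambda$. The method uses at most $q+1$ evaluations, which is the stated number. □

### 3.3. A method for rough equations

Let $\psi=0$ and $\varepsilon<\omega(R)/8$. Take $\tau,\Lambda$ from Lemma 3.3, and put

$$L=\sqrt{K(\varepsilon)},\qquad\varepsilon_0=\frac\varepsilon{3d},\qquad M=4\omega(R),\qquad\beta=\frac1{3(d+L+4)},$$

$$\mu=\frac{\varepsilon_0\beta^2}5,\qquad\Gamma=\frac{20M}\mu,\qquad\Theta=\Big(\frac{2M\sqrt d}\mu\Big)^d.$$

We assume that

$$e^L\ge\frac{12\Gamma\Theta}{\beta\tau}.\tag{3.2}$$

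A *state* consists of an affine subspace $E$ of dimension $m$, a point $c\in E$ and numbers $r,a>0$. Let $G_E$ be the restriction of $G$ to $E$, projected orthogonally on the direction space of $E$. It is monotone and has modulus $\omega$. Let $X\in E$ be the zero of $G_E(x)+\varepsilon_0(x-c)/r$.

To *locate $X$ with accuracy $\beta'$* means to apply Lemma 3.2 in $E$, with $\lambda=r/\varepsilon_0$ and $\sigma=\beta'^2r\varepsilon_0/(2M)$. For $r\le R$ this choice is allowed, and it costs at most $Cd\log(M/(\beta'\varepsilon_0))$ evaluations.

Step 1 below follows the greedy rounding procedure of Betke and Henk [2].

**Algorithm 3.3.**

**Step 0.** Put $E=\mathbb R^d$, $c=0$, $r=R$ and $a=1$. Go to Step 4.

**Step 1.** If $m=0$ or $2r\le\delta(\varepsilon)$, return $c$. Otherwise, for $i=1,\dots,m$, choose a unit vector $z_i$ parallel to $E$ and orthogonal to $h_1,\dots,h_{i-1}$, and compute
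$$h_i=G_E(c+\Gamma rz_i)-G_E(c-\Gamma rz_i).$$
As soon as $\langle h_i,z_i\rangle<\mu$, replace $E$ by $\{x\in E:\langle z_i,x-c\rangle=0\}$, increase $a$ by $3\beta$, and restart Step 1.

**Step 2.** Let $b$ be the average of the $2m$ values of $G_E$ just obtained, and put $Tz=(\langle h_i,z\rangle)_{i\le m}$. Locate $X$ with accuracy $1/(2\Theta)$, obtaining $c_1$. Put
$$s_j=\frac{M\sqrt d\,r}{\Theta}\Lambda^{1-j},\qquad I=\Big\lceil\frac{L+\log(1/\beta)}{\log\Lambda}\Big\rceil.$$
For $j=1,\dots,I$, apply Algorithm 3.2 to the map $g$ for which $3^dg(\xi)$ is the coefficient vector of $G_E(c_j+s_jT^{-1}\xi)-b$ in the basis $(h_i)$. If the output is $\xi$, put $c_{j+1}=c_j+s_jT^{-1}\xi$.

**Step 3.** Put $c'=c_{I+1}$ and $r'=re^{-L}$. Run the locating procedure for $(E,c',r')$ with accuracy $\beta$. If its output is within $(a+2\beta)r'$ of $c'$, *accept*: replace $(c,r,a)$ by $(c',r',a+3\beta)$ and go to Step 1.

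**Step 4.** Locate $X$ with accuracy $\beta e^{-2L}$, obtaining $c'$. Replace $(c,r,a)$ by $(c',re^{-2L},a+3\beta)$ and go to Step 1.

In Step 2 we have $|\det T|\ge\mu^m$. As long as the values of $G$ used have norm at most $M$, it follows that

$$\|T\|\le2M\sqrt d,\qquad\|T^{-1}\|\le\frac\Theta{2M\sqrt d},\qquad s_j\|T^{-1}\|\le\frac r2\Lambda^{1-j}.\tag{3.3}$$

**Lemma 3.4.** *Every state satisfies $\|X-c\|\le ar$ and $a\le2$. After the first update, the sets $E\cap B(c,2\Gamma r)$ decrease, and $\|G\|\le M$ on them. The output satisfies $\|G(c)\|\le2\varepsilon$.*

*Proof.* There are at most $d+L+3$ updates, so $a+2\beta\le2$ throughout. We prove the other invariants together by induction.

Initially $\|X\|\le R$. After the first update, (3.2) gives $B(c,2\Gamma r)\subset B(0,3R)$, where $\|G\|\le\omega(4R)\le M$. By (3.3), all points $c_j+s_jT^{-1}\xi$ with $\|\xi\|\le1$ lie in $B(c,4r)$. Thus an update moves $c$ by at most $4r$, and the sets decrease.

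Step 4 preserves $\|X-c\|\le ar$ by Lemmas 3.2(a) and 2.1. Step 3 preserves it by Lemma 3.2(b).

Suppose that Step 1 removes a direction $z=z_i$. For $x\in E\cap B(c,5r)$, monotonicity gives

$$\langle G(c-\Gamma rz),z\rangle-\frac{10M}\Gamma\le\langle G(x),z\rangle\le\langle G(c+\Gamma rz),z\rangle+\frac{10M}\Gamma .$$

Consequently,

$$\langle G(\cdot),z\rangle\text{ varies by at most }2\mu\text{ on }E\cap B(c,5r).\tag{3.4}$$

Let $\tilde X$ be the projection of $X$ on the new subspace. For $x$ in that subspace with $\|x-\tilde X\|=\beta r$, monotonicity and (3.4) give

$$\Big\langle G(x)+\frac{\varepsilon_0}r(x-c),x-\tilde X\Big\rangle\ge\langle G(x)-G(X),X-\tilde X\rangle+\varepsilon_0\beta^2r\ge(\varepsilon_0\beta^2-4\mu)r>0.$$

So the new zero is within $\beta r$ of $\tilde X$. Since $\|\tilde X-c\|\le\|X-c\|$, the invariant is preserved.

Let $X_f$ be the point $X$ of the final state. It lies in $E\cap B(c,5r)$ for every earlier state. Every state has $\|G_E(X)\|\le2\varepsilon_0$. By (3.4), each removed direction therefore satisfies $|\langle G(X_f),z\rangle|\le3\varepsilon_0$. These directions are orthonormal and span the orthogonal complement of the final direction space. Hence $\|G(X_f)\|\le3\varepsilon_0\sqrt d\le\varepsilon$. The output is within $\delta(\varepsilon)$ of $X_f$, which proves the last assertion. □

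For a state that reaches Step 2, define

$$S=\operatorname{conv}G_E(E\cap B(c,2\Gamma r)),\qquad S'=\operatorname{conv}G_E(E\cap B(X,3\Gamma re^{-2L}))\subset S.$$

The set $S$ contains the parallelotope $b+\frac1{2m}\sum_i[-h_i,h_i]$. Thus

$$(\mu/d)^m\le\operatorname{vol}_mS\le(2M)^m.\tag{3.5}$$

**Lemma 3.5.** *If $\operatorname{vol}_mS'>(1-(\tau/4)^d)\operatorname{vol}_mS$, then Step 3 accepts.*

*Proof.* Let $H,H'$ be the support functions of $S,S'$, and put $W(z)=H(z)+H(-z)$. Then $H\le H'+\frac\tau4W$. Indeed, if this failed at $z$, a maximizer $p\in S$ of $\langle\cdot,z\rangle$ would give a set $p+\frac\tau4(S-p)\subset S$ disjoint from $S'$, contrary to the hypothesis.

Put $\zeta=6M\Gamma re^{-2L}$. For $x\in E\cap B(c,2\Gamma r)$, monotonicity between $x$ and the points defining $S'$ gives

$$\langle G(x),x-X\rangle\ge H'(x-X)-\zeta\ge H(x-X)-\tfrac\tau4W(x-X)-\zeta.\tag{3.6}$$

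Apply (3.6) at $c\pm\Gamma rz_i$ and add. The function $H$ is $M$-Lipschitz, and we have $\|c-X\|\le2r$, $\tau\le1/2$ and $\zeta\le Mr/2$. This yields

$$\langle h_i,z_i\rangle\ge\tfrac34W(z_i)-\frac{10M}\Gamma=\tfrac34W(z_i)-\frac\mu2 .$$

Hence $W(z_i)\le2\langle h_i,z_i\rangle$.

Let $v=\sum_i\alpha_ih_i\in S-S$. Taking the inner product with $z_i$ gives $|\alpha_i|\le2(1+\sum_{l>i}|\alpha_l|)$, so $\sum_i|\alpha_i|\le3^d$. It follows that $\|g\|\le1$ in Step 2 and that $W(z)\le3^d\|Tz\|$. The parallelotope in $S$ also gives $H(z)-\langle b,z\rangle\ge\|Tz\|/(2d)$.

We show by induction that $\|T(X-c_j)\|\le s_j$ for $j\le I+1$. The case $j=1$ follows from (3.3). Suppose that it holds for some $j\le I$. Subtract $\langle b,x-X\rangle$ from (3.6) and divide by $3^ds_j$. We obtain (3.1) for the point $T(X-c_j)/s_j$, with error at most

$$\frac\tau2+\frac\zeta{s_j}\le\frac\tau2+\frac{6\Gamma\Theta e^{-L}}\beta\le\tau .$$

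Lemma 3.3 completes the induction.

By (3.3), $\|c'-X\|\le\beta r'$. Lemma 2.1 places the zero belonging to $(E,c',r')$ within $(a+\beta)r'$ of $c'$. By Lemma 3.2(a), Step 3 accepts. □

## 4. Complexity Analysis

Throughout this section $0<\varepsilon<\omega(R)/8$. We prove the upper bounds here and the lower bounds in Section 5.

**Theorem 4.1.** *For every $d\ge1$ and every modulus $\omega$,*

$$c_0\,d\log(1+n/d)\le N_d^{\rm gap}(\varepsilon)\le C\,d\log(1+n/d).$$

*The lower bound holds already for $\psi=0$. It holds for randomized methods if $n\ge d^4$.*

*Proof of the upper bound.* Apply Algorithm 3.1 to $G$ on $B(0,R)$ with $\sigma=R/\sqrt n$. Monotonicity and the subgradient inequality give

$$\langle w_i,z_i-y\rangle\ge\langle G(y),z_i-y\rangle+\psi(z_i)-\psi(y).$$

By Lemma 3.1 and convexity, $\operatorname{gap}(\bar x)\le\sigma\omega(\sigma)\le\varepsilon R$. □

**Theorem 4.2.** *Suppose that, for some $\kappa\ge1$ and $\nu\in(0,1]$,*

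$$\omega(st)\le\kappa s^\nu\omega(t)\qquad(0<s\le1,\ 0<t\le R).\tag{4.1}$$

*Then, for every $d\ge1$,*

$$c_0\,d\log(1+n/d)\le N_d^{\rm eq}(\varepsilon)\le N_d^{\rm res}(\varepsilon)\le C_{\kappa,\nu}\,d\log(1+n/d).$$

*The lower bound does not need (4.1). It holds for randomized methods if $n\ge d^4$.*

For example, $\omega(t)=\ell t^\nu$ gives $n=\lceil(\ell R^\nu/\varepsilon)^{2/(1+\nu)}\rceil$.

*Proof of the upper bound.* Put $r_0=R$ and $r_j=2^{-j}R\min\{1,d/n\}^{1/\nu}$ for $j\ge1$. Let $n_j$ be the least positive integer with $e_{r_j}(n_j)\le\varepsilon$. By (2.1) and (4.1), $n_j\le\lceil\kappa(r_j/R)^\nu n\rceil$. Let $j_*$ be the first index with $n_{j_*}=1$. Then

$$n_j\le2\kappa\,2^{-\nu j}\min\{n,d\}\qquad(1\le j<j_*).$$

Start with $x_0=0$. For $j<j_*$, obtain $x_{j+1}$ from Lemma 3.2 with center $x_j$, radius parameter $r_j$, $\lambda_j=r_j/\varepsilon$ and

$$\beta_j=\frac{r_{j+1}}{2(j+1)^2r_j},\qquad m_j=\frac{4n_j}{\beta_j^4},\qquad\sigma_j=\frac{r_j}{\sqrt{m_j}}.$$

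The hypothesis of that lemma holds, because (2.1) gives

$$\lambda_j\sigma_j\omega(\sigma_j)+\sigma_j^2=r_j^2\Big(\frac{e_{r_j}(m_j)}\varepsilon+\frac1{m_j}\Big)\le\beta_j^2r_j^2.$$

By Lemma 2.1 and induction,

$$\frac{\|J_{\lambda_j}(x_j)-x_j\|}{r_j}\le1+\sum_{i<j}\frac1{2(i+1)^2}\le2 .$$

Stage $j$ costs at most $Cd\log(1+m_j/d)\le Cm_j$ evaluations. Since $m_0\le Cn\max\{1,n/d\}^{4/\nu}$, stage $0$ costs at most $C_{\kappa,\nu}d\log(1+n/d)$. The other stages together cost at most $C\sum_{1\le j<j_*}(j+1)^8n_j\le C_{\kappa,\nu}\min\{n,d\}$, which is of no larger order.

At $j=j_*$, drop the indices, so that $\omega(r)\le\varepsilon$. Return $z=J^\psi_\lambda(x-\lambda G(x))$. The point $X=J_\lambda(x)$ satisfies $X=J^\psi_\lambda(x-\lambda G(X))$. Hence $\|z-X\|\le\lambda\omega(2r)\le2r$, and

$$\operatorname{res}(z)\le\|x-z\|/\lambda+\omega(\|x-z\|)\le8\varepsilon .$$

Finally replace $\varepsilon$ by $\varepsilon/8$, noting that $n(\varepsilon/8)\le64n(\varepsilon)$. □

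**Corollary 4.1.** *Let $d\ge1$ and $0<\varepsilon<1/8$. Finding $x$ with $\|x-Tx\|\le\varepsilon$, for an arbitrary nonexpansive self-map $T$ of the Euclidean unit ball of $\mathbb R^d$, has deterministic complexity*

$$\Theta\Big(d\log\Big(1+\frac1{d\varepsilon}\Big)\Big).$$

*The randomized complexity has the same order if $\varepsilon\le d^{-4}$.*

*Proof.* Let $P$ be the projection on the ball. Apply Theorem 4.2 to $G=I-TP$ with $\omega(t)=2t$, and project the output. Projection does not increase the residual. The lower bound is proved in Remark 5.1. □

**Theorem 4.3.** *There is a sequence $\alpha_d\to0$ such that, for every $d\ge2$ and every modulus, with $K=K(\varepsilon)$ and $A=A(\varepsilon)$,*

$$N_d^{\rm eq}(2\varepsilon)\le\min\Big\{CdK,\ \ (1+\alpha_d)\frac d{\log d}K+C_d\sqrt K\,(A+\log K)\Big\}.$$

*Conversely, if $\varepsilon'=4(d+1)^{3/2}\varepsilon\le\omega(R)$, then*

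$$N_d^{\rm eq}(\varepsilon)\ge\frac d{\log(d+2)}K(\varepsilon')-C_d .$$

*Proof of the upper bounds.* Put $\delta=\delta(\varepsilon)$. Use Lemma 3.2 with $c=0$, $r=R$, $\lambda=R/\varepsilon$, $\beta=\delta/R$ and $\sigma=\delta^2/(2R)$. After $CdK$ evaluations we have a point within $\delta$ of $J_\lambda(0)$, at which $\|G\|\le\varepsilon$. This proves the first bound.

That bound implies the second for bounded $d$, if $\alpha_d$ is chosen large there. It also implies the second when (3.2) fails, since then $\sqrt K\le C_d(A+\log K)$.

In the remaining case use Algorithm 3.3, which is correct by Lemma 3.4. Put $D=A+\log K$. Step 2 is reached at most $L+2$ times. By Lemma 3.3, one pass through Steps 1–3 costs at most

$$(1+\alpha_d)\frac d{\log d}L+C_dD .$$

The dimension reductions cost $C_d$ in total.

While $E$ is fixed, the sets $S$ decrease. After Step 4, the next set $S$ is contained in $S'$. By Lemma 3.5, each rejection in Step 3 therefore multiplies $\operatorname{vol}_mS$ by at most $1-(\tau/4)^d$. In view of (3.5), Step 4 is executed at most $C_dD$ times over all dimensions. By (3.2), each execution costs at most $C_dL$. Adding these costs and using $L^2=K$ proves the second bound. □

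**Corollary 4.2.** *Suppose that $A(\varepsilon)^2=o(K(\varepsilon))$ and $K(2\varepsilon)/K(\varepsilon)\to1$ as $\varepsilon\to0$. Then, for $d\ge2$,*

$$\frac d{\log(d+2)}\le\liminf_{\varepsilon\to0}\frac{N_d^{\rm eq}(\varepsilon)}{K(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N_d^{\rm eq}(\varepsilon)}{K(\varepsilon)}\le(1+\alpha_d)\frac d{\log d}.$$

This follows directly from Theorem 4.3. It applies when $\omega(t)=\exp(-\log^\alpha(1/t))$ near $0$ with $0<\alpha<1/2$, since then $K(\varepsilon)\sim\log^{1/\alpha}(1/\varepsilon)$. For a fixed Hölder modulus, Theorem 4.2 shows that both limits have order $d$ instead.

## 5. Worst-Case Examples

All examples have $\psi=0$. We first turn a maximum of affine functions into a Lipschitz monotone map that resolves exact ties in favor of earlier functions.

**Lemma 5.1.** *Let $\ell_1,\dots,\ell_p$ be affine functions on $\mathbb R^m$ whose slopes are the columns of a matrix $V$ with operator norm at most $2$. Let $f=\max_k\ell_k$ and $\eta>0$. For each $x$ there is a unique probability vector $\lambda(x)$ supported on the indices $k$ that maximize*

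$$\ell_k(x)-\eta\sum_{j\le k}\lambda_j(x).$$

*The map $G_0(x)=V\lambda(x)$ has the following properties.*

*(a) $\langle G_0(x)-G_0(y),x-y\rangle\ge\frac\eta8\|G_0(x)-G_0(y)\|^2$.*

*(b) If $\ell_k(x)<f(x)-\eta$, then $\lambda_k(x)=0$. Deleting such functions does not change $G_0(x)$.*

*(c) If $f(x)=\max_{k\le t}\ell_k(x)$, then deleting $\ell_{t+1},\dots,\ell_p$ does not change $G_0(x)$.*

*Proof.* Let $Q$ be the lower triangular matrix of ones. Then

$$\langle Qv,v\rangle=\tfrac12\|v\|^2+\tfrac12\Big(\sum_kv_k\Big)^2 .$$

So $\lambda(x)$ is the solution of a strongly monotone variational inequality on the simplex. Comparing the inequalities for $x$ and $y$ gives $\langle G_0(x)-G_0(y),x-y\rangle\ge\frac\eta2\|\lambda(x)-\lambda(y)\|^2$, and (a) follows.

The maximal value in the definition is at least $f(x)-\eta$, which gives (b).

For (c), solve the problem for the first $t$ functions and append zeros. The maximal value is again at least $f(x)-\eta$. Each appended index has value $\ell_k(x)-\eta\le f(x)-\eta$. So the extended vector solves the full problem. □

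**Lemma 5.2.** *In Lemma 5.1, assume also that:*

- *$m\le d$ and all slopes have $\ell_1$-norm at most $1$;*
- *$\ell_p\equiv0$ and $f(y)\ge\|y\|_\infty-2$ for all $y$;*
- *some $x^*$ with $\|x^*\|_\infty\le2$ satisfies $\ell_k(x^*)\le-\eta$ for all $k<p$.*

*Put $\sigma=R/(14\sqrt m)$ and $G(\sigma x)=\frac\eta8\omega(\sigma)G_0(x)$, ignoring the last $d-m$ coordinates. Then $G$ is admissible. If $4\eta\le\varphi\le1$ and $f(x)\ge\varphi$, then*

$$\min\{\|G(\sigma x)\|,\ \operatorname{gap}(\sigma x)/R\}\ge c_0\,\eta\varphi^2e_R(m).\tag{5.1}$$

*Proof.* The map $G_0$ is $(8/\eta)$-Lipschitz and bounded by $1$. So $\|G(u)-G(v)\|\le\omega(\sigma)\min\{1,\|u-v\|/\sigma\}\le\omega(\|u-v\|)$. At $x^*$ all the mass is on $\ell_p$, so $G_0(x^*)=0$. By Lemma 5.1(b),

$$\langle G_0(y),y-x^*\rangle\ge f(y)-\eta\qquad\forall y.\tag{5.2}$$

Put $D=\|x-x^*\|_\infty$. Since $f$ is $1$-Lipschitz in this norm and $f(x^*)=0$, we have $\varphi\le D\le f(x)+4$. Then (5.2) gives $\sqrt m\,\|G_0(x)\|\ge\|G_0(x)\|_1\ge c_0\varphi$.

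For the gap, choose $y\in[x^*,x]$ as follows.

- If $D\le12$, take $\|x-y\|_\infty=\varphi/4$. Then $f(y)-\eta\ge\varphi/2$.
- If $D>12$, take $\|y-x^*\|_\infty=6$. Then $f(y)\ge2$.

In both cases $\|\sigma y\|\le R$, and (5.2) gives $\langle G_0(y),x-y\rangle\ge\varphi^2/96$. Rescaling proves (5.1). □

At least one evaluation is always necessary, even for randomized methods. To see this, take

$$G_\pm(x)=\tfrac12\operatorname{sgn}(x_1\mp R)\,\omega(|x_1\mp R|)\,(1,0,\dots,0).$$

If $\pm x_1\le0$, then both $\|G_\pm(x)\|$ and $\operatorname{gap}(x)/R$ are at least $\omega(R)/8$. In Examples 5.1 and 5.2 we may therefore assume that $n$ exceeds an absolute constant.

We treat the output of a method with $N$ evaluations as query number $N+1$.

**Example 5.1 (deterministic lower bounds in Theorems 4.1 and 4.2).** Fix $m\le d$, and use $P=\lfloor N/m\rfloor+1$ phases of $m$ queries each, adding dummy queries if necessary. Put $h_p=10^{-p}$, $h=h_{P-1}$, $\eta=h^2/8$ and $\varphi=h^2/2$. Let $v_0=0\in\mathbb R^m$.

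At the start of phase $p\in\{0,\dots,P-1\}$, append to the list of affine functions the $2m$ functions

$$y\mapsto\pm h_p(y_i-v_{p,i})-\tfrac32h_p^2 .$$

Given a query $x$ in this phase, choose $i$ maximizing $|x_i-v_{p,i}|$ among the coordinates not yet chosen in the phase. Let $s_i\in\{-1,1\}$ be a sign of $x_i-v_{p,i}$, and append

$$y\mapsto h_ps_i(y_i-v_{p,i})+\tfrac12h_p^2 .$$

Answer by applying Lemma 5.1 to the current list. At the end of the phase put $v_{p+1}=v_p-h_ps$. After the last phase, append the zero function and put $x^*=v_P$.

We check that the answers agree with the final map. For a query $x$ in phase $p$, put $u=(\|x-v_p\|_\infty-2h_p)_+$. The maximum of the current list at $x$ is at least $h_pu+h_p^2/2$. Later functions of the same phase do not exceed this maximum, by the choice of $i$. Since $\|v_q-v_p\|_\infty\le2h_p$ for $q>p$, the functions of later phases are at most

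$$\frac{h_p}{10}(u+4h_p)+\frac{h_p^2}{200}\le h_pu+\frac{h_p^2}2 .$$

So Lemma 5.1(c) applies. Moreover $f(x)\ge\varphi$ at every query.

We have $\|V\|^2=3\sum_ph_p^2<4$. Since $\|x^*-v_{p+1}\|_\infty\le h_p/9$, the functions of phase $p$ are at most $-\frac7{18}h_p^2$ at $x^*$. The other hypotheses of Lemma 5.2 are immediate. By (5.1) and (2.1), a successful method must satisfy

$$\varepsilon\ge c_010^{-6N/m}e_R(m)\ge c_010^{-6N/m}\,\varepsilon\sqrt{(n-1)/m}\qquad(m<n).$$

Take $m=\min\{d,\lfloor c_1n\rfloor\}$ with a small absolute constant $c_1$. Then $N\ge c_0m\log(n/m)$, and so $N\ge c_0d\log(1+n/d)$. □

**Example 5.2 (randomized lower bounds).** Take $m=d$ and $P=\lceil400(N+1)/d\rceil$. Define $h_p$ and $h$ as before, and put $\eta=h^2/(32d)$ and $\varphi=h^2/8$. Let $U^0,\dots,U^{P-1}$ be independent and uniform on $[-1,1]^d$. Put $v_0=0$, $v_{p+1}=v_p+h_pU^p$ and $x^*=v_P$. Use the affine pieces of the functions

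$$f_p(x)=h_p\|x-v_{p+1}\|_\infty-h_p^2/4,$$

followed by the zero function. Since $f_p(x^*)\le-h_p^2/8$, Lemma 5.2 applies.

Call $x$ *far in phase $p$* if $t=\|x-v_{p+1}\|_\infty/h_p>2/5$. Then $f_p(x)\ge\varphi$, and for $q>p$,

$$f_p(x)-f_q(x)\ge h_p^2\Big(t-\frac14-\frac{t+1/9}{10}\Big)>\eta .$$

By Lemma 5.1(b), later phases do not affect the answer at $x$.

We strengthen the oracle. At the start of phase $p$, disclose $U^0,\dots,U^{p-1}$. The undisclosed coordinates of $U^p$ will remain independent and uniform on known intervals $I_i$ of length between $1$ and $2$.

For a query $x=v_p+h_pz$, decrease a parameter $t$ continuously from $+\infty$, intersecting each $I_i$ with $[z_i-t,z_i+t]$. Disclose $U_i^p$ when it leaves its interval, which we call a *hit*, or when the length of the interval reaches $1$. Stop $1/d$ after the first hit, or when all coordinates are disclosed.

The pieces belonging to undisclosed coordinates are then at least $h_p^2/d>\eta$ below $f_p(x)$. So the disclosed data determine whether $x$ is far and, if it is, determine $G_0(x)$.

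Hits occur at a rate between $1/2$ and $1$ per unit of removed length. After the first hit, each interval loses length at most $2/d$. A query therefore causes at most $3$ hits in expectation, and removes total length at most $6$ in expectation. A disclosure without a hit requires the removal of length $1$. Hence $j$ queries disclose at most $9j$ coordinates in expectation.

If $l$ coordinates are undisclosed, the next query is far with probability at least $1-(4/5)^l$. Put $j=\max\{1,\lfloor d/100\rfloor\}$. For $d\ge200$, the first $j$ queries of a phase are all far with conditional probability at least

$$1-0.18-j(4/5)^{d/2}\ge\tfrac12 .$$

For $d<200$ we have $j=1$, and the probability is at least $1-(2/5)^d\ge1/2$.

End a phase after $j$ far queries, or at the first query that is not far. In the latter case pass that query to the next phase. With probability at least $1/2$, at least $P/2$ phases contain $j$ far queries. Since $jP/2\ge N+1$, the output then satisfies $f\ge\varphi$.

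By (5.1) and (2.1), success with probability $2/3$ requires

$$\varepsilon\ge c_010^{-6P}e_R(d)/d\ge c_010^{-6P}e_R(d^3).$$

For $n\ge d^4$ we have $e_R(d^3)\ge c_0\varepsilon n^{1/8}$. It follows that $N\ge c_0d\log n$. □

**Remark 5.1.** For Corollary 4.1, take $\omega(t)=t$ and $R=1$ in these two examples. Let $Tu$ be the projection of $u-G(u)$ on the unit ball. By Lemma 5.1(a), $G$ is $1$-cocoercive, so $T$ is nonexpansive. With $u^*=\sigma x^*$,

$$2\langle u-Tu,u-u^*\rangle\ge\|u-u^*\|^2-\|Tu-u^*\|^2\ge\langle G(u),u-u^*\rangle .$$

For $u$ in the ball, (5.2) now gives the bound (5.1) for $\|u-Tu\|$. The rest of both arguments is unchanged. Constant maps show that at least one evaluation is needed.

**Example 5.3 (lower bound in Theorem 4.3).** Put $\delta=\delta(\varepsilon')$, and give all vectors a zeroth coordinate equal to $0$. For $X\in[-R/\sqrt d,R/\sqrt d]^d$, let $\lambda$ be the projection of $(x-X)/\delta$ on the probability simplex of $\mathbb R^{d+1}$. Define

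$$G_X(x)=\frac{\varepsilon'}2\Big(\lambda_i-\frac1{d+1}\Big)_{i=1}^d .$$

This map is monotone, vanishes at $X$, and has modulus $\varepsilon'\min\{1,t/\delta\}\le\omega(t)$. If some $\lambda_i$ with $0\le i\le d$ vanishes, then

$$\|G_X(x)\|\ge\frac{\varepsilon'}{2(d+1)\sqrt d}>\varepsilon .$$

The adversary keeps a convex set $U$ of candidates $X$ and a partition of $\{0,\dots,d\}$ into $m+1$ classes. Within each class, the differences $X_i-X_j$ are constant on $U$. Choosing one coordinate from each class not containing $0$ identifies $U$ with a convex body in $\mathbb R^m$. Put

$$\Delta=(d+2)^4\delta,\qquad\Psi=\operatorname{vol}_m(U)/\Delta^m,$$

with $\operatorname{vol}_0=1$.

Suppose that $X_i-X_j$, for indices in different classes, has range shorter than $\Delta$ on $U$. By Fubini's theorem, some section on which this difference is constant has volume at least $\operatorname{vol}_m(U)/\Delta$ in the remaining coordinates. Pass to that section and merge the two classes. This does not decrease $\Psi$. Before each query, perform all possible merges. If $\Psi>1$, then $m\ge1$ afterwards.

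Given a query $x$, put $t_{\mathcal C}(X)=\max_{i\in\mathcal C}(x_i-X_i)$ for each class $\mathcal C$. This function is affine on $U$. By Lemma 2.3, the candidates for which two of these values differ by less than $\delta$ occupy a fraction at most $(d+1)^2d\delta/\Delta\le1/(d+2)$ of $U$. So for some class $\mathcal C$, the convex set

$$\{X\in U:t_{\mathcal C}(X)\ge t_{\mathcal C'}(X)+\delta\text{ for all }\mathcal C'\ne\mathcal C\}$$

occupies a fraction at least $1/(d+2)$.

On this set $\lambda$ is supported on $\mathcal C$ and does not depend on $X$. Keep this set and return the common value $G_X(x)$, whose norm exceeds $\varepsilon$.

Each query thus divides $\Psi$ by at most $d+2$. Success after $N$ evaluations requires

$$(d+2)^N\ge\Big(\frac{2R}{\sqrt d\,\Delta}\Big)^d,$$

which is the asserted bound. □

## 6. Conclusions

We have determined, up to absolute constants, the deterministic evaluation complexity of (1.1) for the restricted gap, for every modulus and every dimension. The same law holds for the residual under the power condition (4.1), and hence for nonexpansive fixed point problems. For equations with the rough moduli of Corollary 4.2, the leading coefficient is asymptotic to $d/\log d$, so the cutting plane bound is not optimal there.

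Three questions remain open: the residual complexity for the remaining moduli and accuracies, the randomized complexity for $n<d^4$, and whether the gain of $\log d$ persists when $\psi\ne0$.
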